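# Conflict-Blind Student Selection for Federated Early-Exit Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

X-FED personalizes early-exit networks by admitting student exits gradually. At each depth it chooses $K$ of $n$ exits so that their negative cosines are small. The server does not hold these exits, so it cannot measure the conflicts it tries to avoid. We ask how much conflict selection can remove, and whether conflicts must be measured at all.

We show that they need not be. If each client reports one noisy random projection of its exit, the $K$ highest reports have vanishing expected conflict as $n/K\to\infty$, in every dimension. With repeated probes, the expected average conflict falls to $(0.092+o(1))/\ln(n/K)$. No rule, even with full information, can guarantee less than $0.0506/\ln(n/K)$ in the limit. In contrast, the greedy rule of X-FED can leave constant conflict when a conflict-free choice exists.

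The main step is a positivity principle. Tilt any probability measure on the unit ball by a linear Gaussian field of strength $v$. Then two independent samples have inner product at most $-\varepsilon$ with probability $O(\varepsilon^{-3}/v)$. The order $1/v$ is optimal, and the result answers a question raised by Panchenko in 2007.

## 1 Introduction

Early-exit networks attach classifiers at several depths of a backbone, so that easy inputs can leave early. Personalizing them in a federation creates many objectives, which may pull the shared backbone in opposing directions. X-FED, proposed by Liu, Zhou, Fang and Tong [1], controls this interference by adding student exits depth by depth. When only $K$ of the $n$ exits at a depth are to be admitted, it repeatedly discards the exit whose negative cosines with the remaining exits have the largest total magnitude.

This step needs information that the server lacks. Shallow exits stay on the clients, and X-FED substitutes the cosines of the final exits. It also comes with no bound on the conflict left in the selected set.

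*How much conflict can student selection remove, and must the server observe conflicts in order to remove them?* The exits are arbitrary vectors whose dimension is usually far larger than $n$. A useful guarantee must therefore be independent of dimension.

Two natural rules fail. Greedy removal can leave nearly half of the selected pairs in conflict, even with exact cosines (Sec. 5.2). Keeping the $K$ exits best aligned with a random direction can also leave constant conflict, however small $K/n$ is (Sec. 5.3).

We present PROBE, a selection scheme that never compares two exits. The server broadcasts a random direction, and each client answers using only its own projection onto that direction. We make three contributions.

- We prove that softmax weights on **one linear probe** suppress conflicts for every configuration, at the optimal rate in the probe strength. To our knowledge, this had been open since Panchenko [2] asked whether a linear field suffices for Talagrand's positivity principle.
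- We determine the conflict that selection must leave in the worst case. It is $\Theta(1/\ln(n/K))$ in large federations, and blind selection with repeated probes is asymptotically within a factor $1.82$ of the best fully informed rule.
- We construct instances on which the greedy rule of X-FED leaves average conflict at least $1/6-1/(2K)$ although the optimum is zero.

## 2 Related Work

**Conflict-Aware Training.** Negative cosine is a standard measure of interference in multi-task learning [3], and cosine similarity is used to group federated clients [4]. X-FED [1] applies it to the selection of student exits.

These methods act on measured similarities. We study what can be guaranteed without them.

**Positivity Principles.** Talagrand [5, Sec. 6.6] showed that a small random perturbation makes spin-glass overlaps essentially nonnegative. Panchenko [2] extended this to arbitrary measures on a sphere. His perturbation contains Gaussian polynomials of every degree, with random coefficients, so that the extended Ghirlanda–Guerra identities apply. In general remark (i) of that paper, he asks whether the linear term alone is enough. Eldan [6] controls covariances by stochastic localization, where the law of the field depends on the measure being tilted.

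Our field is linear, has fixed strength, and is independent of the measure. We share with Talagrand's argument the use of positive semidefiniteness to limit negative overlaps. We replace the Ghirlanda–Guerra identities by a resampling chain and Hargé's convex-order inequality [7]. Reading one chain in both time directions is in the spirit of the Lyons–Zheng decomposition [8].

**Gaussian Rounding.** Selecting the vectors in a random cap goes back to Karger, Motwani and Sudan [9]. Rothvoß [10] and Barak, Kothari and Steurer [11] use it to find structured submatrices. For a fixed conflict threshold, finding a conflict-free subset is the independent set problem in vector-colorable graphs. Deguchi et al. [12] recently improved the rounding for that problem, and Feige, Langberg and Schechtman [13] obtained hard instances from the sphere.

Our repeated-probe rule and our lower bound build on these ideas. We add a blind acceptance step and nearly matching constants for average conflict. We claim no improvement for conflict-free subsets.

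## 3 Problem Statement

**Exit Conflicts.** Fix a round and a depth. Client $i$ holds a unit vector $u_i\in\mathbb R^d$, the normalized parameter or update vector by which its exit is compared with others. Write $y_+=\max(y,0)$. The conflict between two exits is
$$c_{ij}=(-\langle u_i,u_j\rangle)_+ ,$$
which is $-\delta_{ij}$ in the notation of [1].

**Student Selection.** Given $2\le K<n$, a rule returns a set $S$ of exactly $K$ clients. Its *average conflict* and its *fraction of $\varepsilon$-conflicts* are
$$
\bar c(S)=\frac{1}{K(K-1)}\sum_{i\ne j\in S}c_{ij},
\qquad
p_\varepsilon(S)=\frac{1}{K(K-1)}\sum_{i\ne j\in S}\mathbf 1\{c_{ij}\ge\varepsilon\}.
$$
The sums run over ordered pairs. Throughout, $L=\ln(n/K)$, and $C$ denotes an absolute constant that may change from line to line. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

**Challenges.** Conflicting exits are unlikely to both exceed a high, fixed projection threshold. However, the number of exits above that threshold need not concentrate, and most probes may select nobody. A rule that must succeed with its first probe has to normalize the responses. The normalization depends on all exits, so pairs can no longer be analyzed separately.

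**Scope.** We prove worst-case guarantees for one selection step and make no claim about test accuracy. The upper bounds are informative when $K\ll n$, as when a new depth is opened in a large federation. They give no useful bound for the ten sampled clients per round in the experiments of [1].

## 4 Method

### 4.1 PROBE Overview

**Principles.** A *probe* is a vector $g\sim N(0,I_d)$ generated from a shared seed. All clients are scored against the same probe, which favors exits that agree with one another.

**Workflow.** In the *single-probe* mode, each client returns one noisy score, and the server selects immediately (Sec. 4.2). In the *repeated-probe* mode, each client returns one bit, and the server may request another probe (Sec. 4.3).

### 4.2 Single-Probe Selection

**Softmax Weighting.** For a probability measure $\mu$ on the closed unit ball of $\mathbb R^d$ and $h\in\mathbb R^d$, define
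$$
F(h)=\ln\int e^{\langle h,u\rangle}\,\mu(du),
\qquad
G_h(du)=e^{\langle h,u\rangle-F(h)}\,\mu(du). \tag{1}
$$
When $\mu$ is uniform on the exits, $G_{vg}$ is the softmax of the scores $v\langle g,u_i\rangle$.

**Theorem 1 (Positivity from One Linear Probe).** *Let $\mu$ be any probability measure on the unit ball of $\mathbb R^d$, let $v>0$, and let $g\sim N(0,I_d)$. Given $g$, draw $U,U'$ independently from $G_{vg}$. For every $a\in(0,1]$,*
$$
\mathbb E\big(-\langle U,U'\rangle-2a\big)_+\le\frac{C}{a^2v}. \tag{2}
$$
*Consequently, for every $\varepsilon\in(0,1]$,*
$$
\mathbb P\big(\langle U,U'\rangle\le-\varepsilon\big)\le\frac{C}{\varepsilon^3v},
\qquad
\mathbb E(-\langle U,U'\rangle)_+\le Cv^{-1/3}. \tag{3}
$$

The constant does not depend on $d$ or $\mu$. Appendix A.1 gives the proof, and Sec. 5.3 shows that the order $1/v$ is optimal.

**Distinct Students.** To obtain $K$ different clients, we add independent standard Gumbel noise to the scores and keep the $K$ largest. This is equivalent to sampling from the softmax without replacement [14].

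**Corollary 1 (Single Probe).** *Let $v=\sqrt L/4$, and let $S$ consist of the $K$ largest Gumbel-perturbed scores. For all exits and all $\varepsilon\in(0,1]$,*
$$
\mathbb E\,p_\varepsilon(S)\le\frac{C}{\varepsilon^3\sqrt L},
\qquad
\mathbb E\,\bar c(S)\le CL^{-1/6}.
$$

The proof is in Appendix A.2.

### 4.3 Repeated-Probe Selection

Suppose $L\ge2$, and define $\theta>0$ by $\bar\Phi(\theta)=LK/n=Le^{-L}$. A probe produces the set
$$A(g)=\{i:\langle g,u_i\rangle\ge\theta\}.$$
The server rejects $A=A(g)$ if $|A|<K$, and otherwise accepts it with probability $|A|(|A|-1)/n^2$. It returns a uniformly random $K$-subset of the first accepted set. This acceptance probability cancels the denominator of the average conflict, which removes the normalization difficulty.

**Theorem 2 (Repeated Probes).** *For all exits, this rule uses at most $(n/K)^2$ probes in expectation, and*
$$
\mathbb E\,\bar c(S)\le\frac{1}{2e\theta^2(1-1/L)}=\frac{1+o(1)}{4eL}
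\qquad(L\to\infty).
$$

Here $1/(4e)<0.092$. The proof is in Appendix A.3.

### 4.4 Putting It Together

Algorithm 1 replaces the similarity-aware step of X-FED. The depth schedule and teacher matching are unchanged.

> **Algorithm 1: PROBE workflow**
>
> *Single-probe mode*
> 1. The server broadcasts a seed for $g$.
> 2. Client $i$ returns $\frac{\sqrt L}{4}\langle g,u_i\rangle$ plus its own Gumbel noise.
> 3. The server selects the $K$ largest reports.
>
> *Repeated-probe mode*
> 1. The server broadcasts a fresh seed for $g$.
> 2. Client $i$ reports whether $\langle g,u_i\rangle\ge\theta$.
> 3. The server applies the test of Sec. 4.3. On acceptance it returns a random $K$-subset of $A(g)$. Otherwise it goes back to step 1.

**Communication Cost.** The single-probe mode uploads one scalar per client. The repeated-probe mode uploads one bit per client per probe. Neither uploads an exit.

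**Computational Cost.** Each probe costs $O(d)$ at a client and $O(n)$ at the server. No similarity matrix is formed.

## 5 Worst-Case Evaluation

### 5.1 Main Results

We first bound what any rule can achieve, even one that sees every exit and has unlimited computation.

**Theorem 3 (Unavoidable Conflict).** *Fix a sufficiently large $L$, and let $K=\lceil e^{-L}n\rceil$. For all sufficiently large $n$, there are $n$ unit vectors in dimension $O(L^2)$ such that every $K$-subset satisfies $\bar c(S)\ge0.0506/L$.*

The proof is in Appendix A.4. Together, Theorems 2 and 3 show that full knowledge of the exits improves the asymptotic worst-case guarantee by a factor of less than $1.82$.

**Table 1: Worst-case expected average conflict.**

| Rule | Server observes | Bound |
|---|---|---|
| Greedy removal [1] | all cosines | at least $1/6-1/(2K)$ |
| Noiseless top-$K$ ($K$ even) | one scalar per client | at least $1/4$ |
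| PROBE, single probe | one scalar per client | $O(L^{-1/6})$ |
| PROBE, repeated probes | one bit per client per probe | at most $(0.092+o(1))/L$ |
| Any rule (large $L$ and $n$) | all exits | at least $0.0506/L$ |

### 5.2 Limits of Greedy Removal

**Proposition 1 (Failure of Greedy Removal).** *For every $n\ge10$, there are $n$ unit vectors with the following property. For every $5\le K\le n/2$, some $K$-subset has no conflict, but the greedy rule of X-FED returns, without encountering a tie, a set $S$ with*
$$
p_{1/3}(S)\ge\frac12-\frac{3}{2K},
\qquad
\bar c(S)\ge\frac16-\frac1{2K}.
$$

The rule is given exact cosines here, so the failure does not come from the final-exit proxy. The construction is in Appendix A.5.

### 5.3 Ablation Studies

**Necessity of Score Noise.** Let $K$ be even. Give $K/2$ clients a unit vector $u$, and give all other clients $-u$. With probability $1/2$ we have $\langle g,u\rangle>0$, and the $K$ largest noiseless projections then contain $K/2$ clients of each kind. Hence $\mathbb E\,\bar c(S)\ge1/4$ for every $n>K$.

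**Impact of Probe Strength.** Let $\mu$ be uniform on $\{u,-u\}$, and let $Z$ be standard normal. As $v\to\infty$,
$$
\mathbb P(\langle U,U'\rangle=-1)
=\mathbb E\,\frac{1}{2\cosh^2(vZ)}
=\frac{1+o(1)}{\sqrt{2\pi}\,v}.
$$
Thus, for each fixed $\varepsilon\in(0,1]$, the worst-case probability in (3) is $\Theta(1/v)$.

### 5.4 Case Study

Theorem 1 also applies in the original setting of the positivity principle. Take any Gibbs measure on $\{-1,1\}^N$, possibly random, and add the independent field $vN^{-1/2}\sum_i g_i\sigma_i$ to its exponent. The normalized overlap of two replicas then exceeds $-\varepsilon$ except with probability $C/(\varepsilon^3v)$.

By Jensen's inequality, the expected log-partition function increases by an amount between $0$ and $v^2/2$. Any strength $v_N\to\infty$ with $v_N=o(\sqrt N)$ therefore enforces positivity without changing the limiting free energy.

## 6 Conclusion

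Student selection can reduce worst-case average conflict to order $1/\ln(n/K)$ and no further. Reaching this order requires no pairwise similarities, and one linear probe already makes the conflict vanish as $n/K\to\infty$.

Two quantitative gaps remain. The optimal constant lies between $0.0506$ and $1/(4e)$. For a single probe, we have determined the optimal dependence on $v$ at each fixed conflict level, but the worst-case mean conflict in (3) is located only between orders $v^{-1}$ and $v^{-1/3}$.

## A Appendix

### A.1 Proof of Theorem 1

**Tools.** We use four published results.

- **(T1)** Hargé [7]. If $X$ has a log-concave density with respect to the law of a centered Gaussian vector $Z$, then $\mathbb Ef(X-\mathbb EX)\le\mathbb Ef(Z)$ for every convex $f$.
- **(T2)** Strassen [15]. If integrable random vectors satisfy $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$, they can be coupled so that $\mathbb E[Y\mid X]=X$.
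- **(T3)** Gaussian concentration [16]. If $f$ is $1$-Lipschitz and $Z\sim N(0,s^2I)$, then $\mathbb P(|f(Z)-\mathbb Ef(Z)|>ys)\le2e^{-y^2/2}$.
- **(T4)** Dudley's inequality, from its tail form [17, Sec. 8.1]. Suppose a process on a finite metric space with metric $\varrho$ satisfies $\mathbb P(|Y_p-Y_q|>y\varrho(p,q))\le4e^{-y^2/8}$ for all $y>0$. Then $\|\max_{p,q}|Y_p-Y_q|\|_4\le C\int_0^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta$, where $\mathcal N$ is the covering number.

**Proof Outline.** We extend $(U,U')$ to a stationary sequence $U_0,U_1,\dots$ by resampling the field one piece at a time. We show that $\langle U_0,U_t\rangle$ accumulates almost no upward drift. By optional stopping, a negative initial value must then have a chance of staying negative for a long time. This is rare, because few vectors can be pairwise in conflict.

The function $F$ is convex, and $\nabla F(h)=\int u\,G_h(du)$, so $F$ is $1$-Lipschitz. Inequality (2) is trivial if $a^2v<3$. Otherwise set
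$$
\ell=\lfloor av/3\rfloor,\qquad k=3\ell,\qquad M=v^2/k,\qquad \gamma=N(0,MI_d).
$$
Then
$$
\ell\ge1,\qquad av/6\le\ell\le av,\qquad M\ge v/a\ge1. \tag{4}
$$

Let $\pi$ be the law of $(x_1,\dots,x_k,U)$, where the *pieces* $x_l$ are independent with law $\gamma$ and $U\sim G_{x_1+\dots+x_k}$. Under $\pi$, the conditional law of one piece, given $U=u$ and the other pieces with sum $r$, is
$$
\nu_{u,r}(dx)\propto e^{\langle x,u\rangle-F(r+x)}\,\gamma(dx).
$$
The gradient of its Lebesgue density integrates to zero. Its mean is therefore
$$
b(u,r)=M\Big(u-\int\nabla F(r+x)\,\nu_{u,r}(dx)\Big),
\qquad \|b(u,r)\|\le2M. \tag{5}
$$

We now build the chain. Write
$$
H_j=x_{j+1}+\dots+x_{j+k},\qquad r_j=x_{j+1}+\dots+x_{j+k-1}.
$$
Start from $(x_1,\dots,x_k,U_0)\sim\pi$. For $j=1,2,\dots$, use fresh randomness to draw
$$
U_j\sim G_{H_{j-1}},\qquad\text{then}\qquad x_{j+k}\sim\nu_{U_j,r_j}.
$$
Since $H_0\sim N(0,v^2I_d)$, the pair $(U_0,U_1)$ has the law of $(U,U')$. Put $b_j=b(U_j,r_j)$ and
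$$
\mathcal A_j=\sigma(x_l,U_l:l>j),\qquad
\mathcal F_j=\sigma(U_0,\dots,U_j,x_1,\dots,x_{j+k-1}).
$$

**Lemma 1 (Resampling Chain).** *The states $\xi_j=(x_{j+1},\dots,x_{j+k},U_j)$ form a stationary Markov chain with marginal $\pi$. Moreover:*

1. *For $j\ge0$, the law of $U_j$ given $\mathcal A_j$ is $G_{H_j}$.*
2. *For $j\ge1$, the law of $x_j$ given $\mathcal A_j$ and $U_j$ is $\nu_{U_j,r_j}$.*
3. *For $j\ge1$, $\mathbb E[U_{j+1}\mid\mathcal F_j]=U_j-b_j/M$.*

*Proof.* The transition from $\xi_{j-1}$ to $\xi_j$ does not depend on $j$. If $\xi_{j-1}\sim\pi$, then $(x_j,\dots,x_{j+k-1},U_j)\sim\pi$. Replacing $x_j$ by its conditionally independent copy $x_{j+k}$ preserves this law. As $\pi$ is symmetric in the pieces, $\xi_j\sim\pi$.

Part 1 follows from $\xi_j\sim\pi$, because all draws after $x_{j+k}$ use only $x_{j+1},\dots,x_{j+k}$ and fresh randomness. Part 2 follows from $(x_j,\dots,x_{j+k-1},U_j)\sim\pi$, because all draws after $U_j$ use only $x_{j+1},\dots,x_{j+k-1},U_j$ and fresh randomness. For part 3, the conditional mean of $U_{j+1}$ is $\int\nabla F(r_j+x)\,\nu_{U_j,r_j}(dx)$, and (5) applies. ∎

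Let $\mathcal C$ be the $\sigma$-field of the entire chain.

**Lemma 2 (Gaussian Replacement).** *On an extension of the probability space, there are vectors $z_1,z_2,\dots$ with $\mathbb E[z_l\mid\mathcal C]=x_l-b_l$ such that, for all $0\le j\le t\le k$, the $k$ entries of*
$$
T_{j,t}=(z_{j+1},\dots,z_t,\;x_{t+1},\dots,x_{j+k})
$$
*are independent with law $\gamma$.*

*Proof.* The triples $(U_l,r_l,x_l)$ all have the same law. Let $(U,r,x)$ have this law, and let $Z\sim\gamma$ be independent of it. Since $F$ is convex, $\nu_{u,r}$ has a log-concave density with respect to $\gamma$. Applying (T1) conditionally on $(U,r)$ gives
$$
\mathbb Ef\big(U,r,x-b(U,r)\big)\le\mathbb Ef(U,r,Z)
$$
for every convex $f$. By (T2), there is a copy $(\tilde U,\tilde r,z)$ of $(U,r,Z)$ whose conditional mean given $(U,r,x)$ is $(U,r,x-b(U,r))$.

The vector $(\tilde U,\tilde r)$ has the same second moment as its conditional mean $(U,r)$, so the two are equal almost surely. Thus $z\sim\gamma$ is independent of $(U,r)$, and $\mathbb E[z\mid U,r,x]=x-b(U,r)$.

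Given $\mathcal C$, draw the $z_l$ independently from the conditional law of $z$ given $(U,r,x)=(U_l,r_l,x_l)$. The stated conditional means follow. The variables $z_{l+1},z_{l+2},\dots$ use only $\mathcal A_l$ and fresh randomness. Hence Lemma 1(2) shows that $z_l$ has law $\gamma$ given $\mathcal A_l,U_l,z_{l+1},z_{l+2},\dots$.

Finally, $x_{t+1},\dots,x_{j+k}$ are pieces of $\xi_j$, so they are independent with law $\gamma$. They are also $\mathcal A_t$-measurable. Adjoining $z_t,z_{t-1},\dots,z_{j+1}$ in this order proves the claim. ∎

For $t\ge j$, define
$$
B_{j,t}=\sum_{l=j+1}^t b_l,
\qquad
D_{j,t}=-\frac{\langle U_j,B_{j,t}\rangle}{M}.
$$
By Lemma 1(3), $D_{j,t}$ is the accumulated drift of the overlap with $U_j$. Let $D_s^*=\max_{0\le j\le t\le s}D_{j,t}$, which is nonnegative because $D_{j,j}=0$.

**Lemma 3 (Bounding the Drift).** *For $1\le s\le k$, we have $\mathbb E(D_s^*)^4\le Cs^2/M^2$.*

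*Proof.* Let $Y_{j,t}$ be the value of $F$ at the sum of the entries of $T_{j,t}$. In particular, $Y_{j,j}=F(H_j)$.

Two tuples $T_{j,t}$ and $T_{j',t'}$ share all but $q\le|j-j'|+|t-t'|$ of their entries. Condition on the shared entries, and call their sum $h$. By Lemma 2, each of $Y_{j,t}$ and $Y_{j',t'}$ has the conditional law of $F(h+Z)$ with $Z\sim N(0,qMI_d)$. Their conditional means agree, so (T3) gives
$$
\mathbb P\big(|Y_{j,t}-Y_{j',t'}|>y\sqrt{qM}\big)\le4e^{-y^2/8}.
$$

Equip $\{(j,t):0\le j\le t\le s\}$ with the metric $\sqrt{M(|j-j'|+|t-t'|)}$. Its diameter is at most $\sqrt{2sM}$, and $\mathcal N(\eta)\le C(1+sM/\eta^2)^2$. By (T4), the oscillation $\Omega=\max Y-\min Y$ on this set satisfies
$$
\|\Omega\|_4\le C\sqrt{sM}. \tag{6}
$$

The sum of the entries of $T_{j,t}$ has conditional mean $H_j-B_{j,t}$ given $\mathcal C$. Jensen's inequality yields
$$
F(H_j-B_{j,t})-F(H_j)
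\le\mathbb E[Y_{j,t}-Y_{j,j}\mid\mathcal C]
\le\mathbb E[\Omega\mid\mathcal C]. \tag{7}
$$

Next put
$$
\zeta_{j,t}=MD_{j,t}-F(H_j-B_{j,t})+F(H_j).
$$
Both $H_j$ and $B_{j,t}$ are $\mathcal A_j$-measurable. Lemma 1(1) and definition (1) therefore give $\mathbb E[e^{\zeta_{j,t}}\mid\mathcal A_j]=1$. So $\zeta^*=\max_{0\le j\le t\le s}\zeta_{j,t}\ge0$ satisfies $\mathbb P(\zeta^*>y)\le(s+1)^2e^{-y}$. As $M\ge1$,
$$
\|\zeta^*\|_4\le C\ln(2s)\le C\sqrt{sM}. \tag{8}
$$
By (7), $MD_s^*\le\mathbb E[\Omega\mid\mathcal C]+\zeta^*$. Now apply (6) and (8). ∎

Define
$$
N_t=\langle U_0,U_{t+1}\rangle-D_{0,t},\qquad t\ge0.
$$
By Lemma 1(3), this is a martingale for the filtration $(\mathcal F_{t+1})_{t\ge0}$, with $N_0=\langle U_0,U_1\rangle$. Let $\tau$ be the first $t\ge0$ at which
$$
N_t\ge-2a,\qquad\text{or}\qquad D_{0,t}>a,\qquad\text{or}\qquad t=\ell.
$$

**Lemma 4 (Persistent Conflicts Are Rare).** *We have $\mathbb P(N_\tau<-2a)\le C/(a^2v)$.*

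*Proof.* Let $\tau_j$ be the same stopping time for the chain started at $\xi_j$. Before stopping, the martingale is below $-2a$ and the drift is at most $a$. Hence
$$
\langle U_j,U_{j+t}\rangle<-a\qquad\text{for }1\le t\le\tau_j.
$$
Suppose that $q\ge1$ indices $j\in\{0,\dots,s-1\}$ satisfy $\tau_j\ge s$. Their vectors have pairwise inner products below $-a$. Expanding the squared norm of their sum gives $0\le q-aq(q-1)$. Thus, on every sample path,
$$
\#\{0\le j<s:\tau_j\ge s\}\le1+1/a\le2/a. \tag{9}
$$
Taking expectations with $s=\ell$, and using stationarity and (4), we obtain
$$
\mathbb P(\tau=\ell)\le\frac{2}{a\ell}\le\frac{12}{a^2v}. \tag{10}
$$

Now let $1\le s\le\ell$. Consider the indices $0\le j<s$ with $s\le\tau_j<2s$ and $D_{j,j+\tau_j}>a$. There are at most $2/a$ of them by (9), and there are none unless $D_{3s}^*>a$. Since $3s\le k$, stationarity and Lemma 3 give
$$
s\,\mathbb P(s\le\tau<2s,\ D_{0,\tau}>a)
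\le\frac2a\,\mathbb P(D_{3s}^*>a)
\le\frac{Cs^2}{a^5M^2}.
$$
The event $D_{0,\tau}>a$ requires $\tau\ge1$. Dividing by $s$, summing over the powers of two $s\le\ell$, and using (4), we get
$$
\mathbb P(D_{0,\tau}>a)\le\frac{C\ell}{a^5M^2}\le\frac{C}{a^2v}. \tag{11}
$$
If $N_\tau<-2a$, then $\tau=\ell$ or $D_{0,\tau}>a$. Adding (10) and (11) proves the lemma. ∎

**Completing the Proof.** By (5), $D_{0,t}$ changes by at most $2$ per step. So $D_{0,\tau}\le a+2$, and hence $-N_\tau-2a\le3$. The stopping time is bounded, and $y\mapsto(-y-2a)_+$ is convex. Optional stopping and Lemma 4 give
$$
\mathbb E(-N_0-2a)_+
\le\mathbb E(-N_\tau-2a)_+
\le3\,\mathbb P(N_\tau<-2a)
\le\frac{C}{a^2v}.
$$
This is (2). Markov's inequality with $a=\varepsilon/3$ gives the first bound in (3). The second is trivial for $v<1$, and otherwise follows by taking $a=v^{-1/3}$. ∎

### A.2 Proof of Corollary 1

Let $P_i=e^{v\langle g,u_i\rangle}/\sum_je^{v\langle g,u_j\rangle}$. Given $g$, draw indices $J_1,J_2,\dots$ independently from $P$. By [14], $S$ has the law of the first $K$ distinct values in this sequence.

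Let $\bar u$ be the mean of the exits. Jensen's inequality gives $P_i\le e^{v\langle g,u_i-\bar u\rangle}/n$. Since $\|u_i-\bar u\|\le2$,
$$
\mathbb P(J_1=J_2)=\mathbb E\sum_iP_i^2\le e^{8v^2}/n.
$$
If the first $2K$ draws contain fewer than $K$ distinct values, then more than $K$ of their $K(2K-1)$ pairs coincide. By Markov's inequality, this has probability at most $2Ke^{8v^2}/n=2e^{-L/2}$.

Otherwise, every pair in $S$ occurs among the first $2K$ draws. As $2K(2K-1)\le6K(K-1)$ for $K\ge2$,
$$
\mathbb E\,p_\varepsilon(S)\le6\,\mathbb P(c_{J_1J_2}\ge\varepsilon)+2e^{-L/2},
\qquad
\mathbb E\,\bar c(S)\le6\,\mathbb E\,c_{J_1J_2}+2e^{-L/2}.
$$
Apply (3) to the uniform measure on the exits, and absorb the exponential terms into the constants. ∎

### A.3 Proof of Theorem 2

Let $W(c)$ be the probability that two standard jointly normal variables with correlation $c$ both exceed $\theta$. For $0\le c<1$, the ratio of the joint densities with correlations $-c$ and $c$, at the point $(y,y')$, is $\exp(-2cyy'/(1-c^2))$. Integrating over $y,y'\ge\theta$ gives
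$$
W(-c)\le e^{-2\theta^2c}\,W(c).
$$
This also holds at $c=1$, since $W(-1)=0$. Using $ce^{-2\theta^2c}\le1/(2e\theta^2)$ and then Cauchy–Schwarz,
$$
\mathbb E\sum_{i,j\in A}c_{ij}
\le\frac{\sum_{i,j}W(-\langle u_i,u_j\rangle)}{2e\theta^2}
=\frac{\mathbb E\,|A(g)|\,|A(-g)|}{2e\theta^2}
\le\frac{\mathbb E|A|^2}{2e\theta^2}. \tag{12}
$$

Let $Q=|A|(|A|-1)\mathbf 1\{|A|\ge K\}$. Then $Q\ge|A|^2-K|A|$. Since $\mathbb E|A|=LK$, we have $K\,\mathbb E|A|\le\mathbb E|A|^2/L$. Therefore
$$
\mathbb EQ\ge(1-1/L)\,\mathbb E|A|^2\ge L(L-1)K^2\ge K^2. \tag{13}
$$
Each probe is accepted with probability $\mathbb EQ/n^2\ge(K/n)^2$, which bounds the expected number of probes.

The accepted set has the law of $A$ reweighted by $Q$. Passing to a uniformly random $K$-subset preserves average conflict in expectation. By (12) and (13),
$$
\mathbb E\,\bar c(S)
=\frac{\mathbb E\big[\mathbf 1\{|A|\ge K\}\sum_{i,j\in A}c_{ij}\big]}{\mathbb EQ}
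\le\frac{1}{2e\theta^2(1-1/L)}.
$$
Finally, $\bar\Phi(\theta)=Le^{-L}$ implies $\theta^2=(2+o(1))L$. ∎

### A.4 Proof of Theorem 3

Let $\alpha=0.6$, $d=\lceil(2L/\alpha)^2\rceil$ and $\rho=e^{-L}$. Let $\sigma$ be the uniform probability measure on $S^{d-1}$. Write $V$ for the expected conflict of two independent uniform points in a spherical cap of measure $\rho$.

**Caps Minimize Conflict.** The Baernstein–Taylor inequality [18] states that, for bounded nondecreasing $f$, caps maximize $\iint_{E\times E}f(\langle w,w'\rangle)\,d\sigma\,d\sigma$ among sets $E$ of a given measure. Take $f(y)=\min(y,0)$. Every set $E$ with $\sigma(E)\ge\rho$ contains a subset of measure $\rho$, so
$$
\iint_{E\times E}(-\langle w,w'\rangle)_+\,d\sigma\,d\sigma\ge\rho^2V. \tag{14}
$$

**Conflict in a Cap.** Under $\sigma$, the first coordinate has density $\omega_d(1-s^2)^{(d-3)/2}$ with $\omega_d=\Theta(\sqrt d)$. Fix $\beta>0$ and put $s=\sqrt{2\beta L/d}$. The measure of $\{w_1\ge s\}$ lies between
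$$
d^{-1}\omega_d\big(1-(s+1/d)^2\big)^{(d-3)/2}
\quad\text{and}\quad
\omega_d(1-s^2)^{(d-3)/2}.
$$
Both are $e^{-(\beta+o(1))L}$ as $L\to\infty$. Let $w$ be uniform in the cap of measure $\rho$ around the first coordinate axis. Taking $\beta$ on either side of $1$ shows that $dw_1^2/(2L)\to1$ in probability.

Write $w=(w_1,\sqrt{1-w_1^2}\,y)$, where $y$ is uniform on $S^{d-2}$ and independent of $w_1$. For two independent points of the cap,
$$
\sqrt d\,\langle w,w'\rangle
=\sqrt d\,w_1w_1'+\sqrt{(1-w_1^2)(1-w_1'^2)}\;\sqrt d\,\langle y,y'\rangle .
$$
This converges in distribution to $\alpha+Z$, with $Z$ standard normal. Since $L/\sqrt d\to\alpha/2$, Fatou's lemma gives
$$
\liminf_{L\to\infty}LV
\ge\frac\alpha2\,\mathbb E(-\alpha-Z)_+
=\frac\alpha2\big(\varphi(\alpha)-\alpha\bar\Phi(\alpha)\big)
=0.050601\ldots \tag{15}
$$

**Finitely Many Clients.** Fix $L$ so large that $LV>0.0506$. Partition the sphere into $n$ cells of equal measure whose largest diameter $\eta_n$ tends to zero [19]. Choose one exit in each cell. For any $K$-subset $S$, the union of its cells has measure at least $\rho$. Conflict is $1$-Lipschitz in each vector, so (14) gives
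$$
\frac1{n^2}\sum_{i,j\in S}c_{ij}\ge\rho^2V-2\eta_n.
$$
As $K/n\to\rho$, we obtain $\bar c(S)\ge V-o(1)$ uniformly in $S$. ∎

### A.5 Proof of Proposition 1

Let $e_0,\dots,e_{n+1}$ be orthonormal, and set
$$
u_i=\frac{(-1)^ie_0+e_i+e_{i+1}}{\sqrt3},\qquad 1\le i\le n.
$$
Two exits conflict exactly when $|i-j|$ is odd and at least $3$, in which case $c_{ij}=1/3$. The odd-indexed exits therefore contain a conflict-free $K$-subset.

The vectors are linearly independent, so their Gram matrix is positive definite. For each conflicting pair $i<j$, lower its inner product by $\eta j$. For small $\eta>0$, the result is still the Gram matrix of unit vectors. We use these vectors. The conflicting pairs are unchanged and now have $c_{ij}=1/3+\eta\max(i,j)$.

Suppose the remaining exits are $1,\dots,t$, with $t\ge6$. Exits $1$ and $t$ each have $\lfloor(t-2)/2\rfloor\ge2$ conflicts. For $1<i<t$, the number of conflicts of exit $i$ is
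$$
\Big\lfloor\frac{i-2}{2}\Big\rfloor+\Big\lfloor\frac{t-i-1}{2}\Big\rfloor
\le\Big\lfloor\frac{t-2}{2}\Big\rfloor .
$$
Every conflict of exit $t$ has the largest remaining weight $1/3+\eta t$, while any other exit has at most one conflict of that weight. Thus exit $t$ has strictly the largest total conflict and is removed.

By induction, the rule returns $S=\{1,\dots,K\}$. The number of unordered conflicting pairs in this set is
$$
\sum_{t=2}^K\Big\lfloor\frac{t-2}{2}\Big\rfloor
=\Big\lfloor\frac{(K-2)^2}{4}\Big\rfloor
\ge\frac{(K-1)(K-3)}4 .
$$
Each has conflict at least $1/3$. Dividing by $\binom K2$ gives both bounds. ∎
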